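# Approximate and exact equilibria of large monotone games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far inexact solutions of a Nash Equilibrium Problem, and of the associated variational problems, can be from the exact equilibrium when there are many players. We consider monotone games with quadratic costs, an interaction matrix of bounded norm, and Gaussian shocks in the linear terms. The strategy sets are uniformly regular polytopes of bounded dimension and diameter. For these games, the largest average distance between the equilibrium and a Minty solution with inexactness $\varepsilon$ per player has expectation at most $\varepsilon^{1/3-o(1)}$, whatever the number of players. No strong monotonicity is required, and the exponent $1/3$ is optimal. Bounds for the natural map and for approximate equilibria follow, and the equilibrium is shown to be approximately a local function of the data. The conclusion fails for nonlinear monotone operators.

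**Keywords** Nash games · Minty variational inequalities · Inexact solutions · Error bounds · Large games

**Mathematics Subject Classification** 90C33 · 91A10 · 90C31 · 91A43

## 1 Introduction

Nash Equilibrium Problems (NEP) with many players and quadratic costs are a basic model of interaction in networks and markets. When they are monotone, they can be solved through a Variational Inequality (VI), a Minty Variational Inequality (MVI) or the Natural Map problem (NM), see Facchinei and Pang (2003) and Parise and Ozdaglar (2019). Iterative methods solve these problems only up to some tolerance.

Bigi et al. (2023), motivated by games among many financial accounts, quantified how inexactness passes from each of the four problems to the others. Their constants grow with the number $N$ of players: for instance, an $\varepsilon$-equilibrium solves the VI with inexactness of order $N\sqrt\varepsilon$. In a large game, the natural tolerance is therefore a tolerance *per player*. This raises a question that their relations leave open. Does a small inexactness per player force most players to be near their exact equilibrium strategies, with an estimate that does not deteriorate as $N$ grows?

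In general, being almost an equilibrium differs from being near one (Etessami and Yannakakis 2010), and the implication is sometimes taken as an assumption (Balcan and Braverman 2010). It holds uniformly in $N$ under uniform strong monotonicity, but this excludes, for example, all pairwise zero-sum polymatrix games. The classical error bounds for affine VIs (Robinson 1981; Luo and Tseng 1992) have constants that can be arbitrarily large. Random data give better control, as shown for matrix games by Anagnostides and Sandholm (2024), for linear programs by Xiong (2025) and for 0/1 polytopes by Friedlander (2026). These estimates concern high accuracy and depend on the dimension, so they do not address a fixed tolerance per player as $N\to\infty$.

That regime has been studied in probability for specific models. Aldous (2001) proved that near-optimal solutions of the random assignment problem are close to the optimal one, and called this property asymptotic essential uniqueness. Aldous and Percus (2003) predicted a cubic relation between excess cost and distance for matching and travelling salesman problems.

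We prove a cubic law for a whole class of games. The interaction matrix is any monotone matrix of bounded norm, and the strategy sets are uniformly regular polytopes of bounded dimension and diameter. Only the linear terms of the costs are random, through independent Gaussian shocks of fixed variance. Theorem 3.3 bounds the expectation of the largest average distance to the equilibrium as follows.

| Inexactness per player | Average distance, for every $N$ |
|---|---|
| $\varepsilon$ in the MVI or in the VI | $\varepsilon^{1/3-o(1)}$ |
| $\varepsilon$ in the NM (root mean square) | $\varepsilon^{2/5-o(1)}$ |
| $\varepsilon$ in the NEP (average regret) | $\varepsilon^{1/5-o(1)}$ |

The first exponent is optimal; we do not claim this for the other two. To our knowledge, no estimate uniform in $N$ was available for this class, even for box-constrained convex quadratic programs. As a consequence, the extragradient method approaches the equilibrium of these games in average distance at a rate independent of $N$. Moreover, a typical player's equilibrium strategy is approximately determined by a neighborhood of bounded radius in the interaction graph. Locality of this kind is usually derived from strong convexity (see e.g. Rebeschini and Tatikonda 2019).

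The proof rests on two facts. The equilibrium has few directions along which it can be moved cheaply. Also, the *inactive* constraints lie at random distances, and they are numerous enough to block all these directions at once. We borrow the normal map of Robinson (1992), the Hubbard–Stratonovich decoupling as used by Bauerschmidt and Bodineau (2019), and Maurey's sampling argument (Pisier 1981). Proposition 2.2 is an estimate in the spirit of Wegner (1981), and changes of variables for randomly tilted monotone operators also appear in Areces et al. (2026).

Section 2 describes the distribution of the exact equilibrium. Section 3 proves the estimates for inexact solutions, and then discusses the assumptions and the sharpness of the exponent.

## 2 The exact case

Player $\nu\in\{1,\dots,N\}$ chooses $x^\nu$ in a polytope $X_\nu\subseteq\mathbb R^{n_\nu}$ so as to minimize

$$\theta_\nu(x)=\tfrac12 x^{\nu T}M_{\nu\nu}x^\nu+x^{\nu T}\Big(\sum_{\mu\ne\nu}M_{\nu\mu}x^\mu+q^\nu\Big),$$

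where $M_{\nu\nu}$ is symmetric. Let $X\triangleq\prod_\nu X_\nu\subseteq\mathbb R^n$ and $F(x)\triangleq Mx+q$. If $F$ is monotone, the equilibria form a nonempty convex set, and they are the solutions to

$$\text{find } \bar x\in X:\quad F(\bar x)^T(x-\bar x)\ge0\quad\forall x\in X. \tag{VI}$$

For a nonempty face $E$ of a polytope $Y$, let $T_E$ be the subspace parallel to $E$, and let $K_E$ be the normal cone to $Y$ at the relative interior points of $E$. This cone spans $T_E^\perp$. Given $\rho\in(0,1]$, we call $Y$ *$\rho$-regular* if, for every such face,

- $E$ contains a ball of $\operatorname{aff}E$ of radius $\rho$;
- $K_E$ contains a ball of $T_E^\perp$ of radius $\rho$ whose center has norm at most $1$;
- $\operatorname{dist}(y,Y)\ge\rho\operatorname{dist}(y,E)$ for all $y\in\operatorname{aff}E$.

A ball of dimension zero is a point. Every polytope is $\rho$-regular for some $\rho$, the last condition following from Hoffman (1952). Hence a common $\rho$ exists whenever the strategy sets are drawn from a finite list.

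We assume the following throughout, with $D\ge1$ and $L,\sigma>0$.

**(A1)** Each $X_\nu$ is $\rho$-regular, has diameter at most $D$, and $n_\nu\le d$.

**(A2)** $x^TMx\ge0$ for all $x\in\mathbb R^n$, and $\|M\|\le L$.

**(A3)** $q=q_0-\sigma g$, where $q_0$ is arbitrary and $g$ is a standard Gaussian vector.

Here $\|\cdot\|$ is the Euclidean or spectral norm, while $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. The bound in (A2) holds, for instance, if the norms of the blocks in each row and each column sum to at most $L$. This covers both sparse networks and mean-field interactions.

The letter $C$ denotes constants that depend only on $d,D,\rho,L,\sigma$ and may change from line to line. For a parameter $t\in(0,1/2]$, we write

$$a\lesssim b\quad\text{if}\quad a\le e^{C\sqrt{\log(1/t)}}\,b .$$

This notation absorbs constants and powers of $\log(1/t)$. By scaling the costs and translating the strategy sets, we assume in this section that $\sigma=1$ and $0\in X$.

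A *cell* is a set $\mathcal C=\prod_\nu\mathcal C_\nu$ with $\mathcal C_\nu=E_\nu+K_{E_\nu}$, where $E_\nu$ is a nonempty face of $X_\nu$. The cells are full-dimensional polyhedra with disjoint interiors, and they cover $\mathbb R^n$ (Robinson 1992). Given a cell, let $T\triangleq\prod_\nu T_{E_\nu}$, and let $\Pi$ and $\Pi^\perp$ be the orthogonal projectors onto $T$ and $T^\perp$. Both are block diagonal. The normal map

$$\Psi(z)\triangleq MP_X(z)+z-P_X(z)+q_0$$

is affine on the cell, with linear part $J=M\Pi+\Pi^\perp$, and $\det J=\det(\Pi M|_T)$. The set $\Psi^{-1}(g)$ is the image of the solution set of (VI) under $x\mapsto x-F(x)$, and $P_X$ inverts this correspondence.

**Proposition 2.1** *Almost surely, the equation $\Psi(z)=g$ has a unique solution $z$, which is interior to a cell with nonsingular $J$. On each cell, $z$ has density $|\det J|\,\varphi(\Psi(z))$, where $\varphi$ is the standard Gaussian density.*

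**Proof** The images under $\Psi$ of the cell boundaries and of the cells with singular $J$ form a null set. If $g$ lies outside this set, every point of $\Psi^{-1}(g)$ is isolated. Since $\Psi^{-1}(g)$ is nonempty and convex, it is a singleton. The density follows by an affine change of variables on each cell. □

From now on, $x^*\triangleq P_X(z)$ is the equilibrium and $u\triangleq z-x^*$. The symbols $\mathcal C,E_\nu,T,\Pi,J$ refer to the random cell that contains $z$. Let $G$ be the inverse of $\Pi M|_T$, extended by zero on $T^\perp$. Up to sign, $G$ is the derivative of $x^*$ with respect to $q$. It has few large singular values.

**Proposition 2.2** *For every $\lambda>0$, the expected number of singular values of $G$ greater than $\lambda$ is at most $CN/\lambda$.*

**Proof** Since $n\le dN$, we may suppose $\alpha\triangleq1/\lambda\le1$. Apply Proposition 2.1 to $M+\alpha I$, whose normal map is $\Psi+\alpha P_X$. The resulting density has total mass one, so that

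$$\mathbb E\left[|\det(I+\alpha G)|\,\frac{\varphi(g+\alpha x^*)}{\varphi(g)}\right]\le1 .$$

Jensen's inequality and $\|x^*\|\le D\sqrt N$ give

$$\mathbb E\log|\det(I+\alpha G)|\le\mathbb E\big[\alpha g^Tx^*+\tfrac12\alpha^2\|x^*\|^2\big]\le C\alpha N .$$

By (A2), $G+G^T$ is positive semidefinite. Therefore

$$\det(I+\alpha G)^2=\det\big(I+\alpha(G+G^T)+\alpha^2G^TG\big)\ge\det(I+\alpha^2G^TG).$$

The last determinant is at least $2^j$ if $j$ singular values exceed $\lambda$. □

Define the *slack* of player $\nu$ as

$$s_\nu\triangleq\min\{1,\operatorname{dist}(z^\nu,\mathbb R^{n_\nu}\setminus\mathcal C_\nu)\},$$

which is almost surely positive, and let $c_0\triangleq\rho^2/(4dD)$. After a suitable conditioning the players become independent. Their slacks are then rarely small, and yet any fixed displacement along a face has a proportional chance of being infeasible.

**Proposition 2.3** *Let $t\in(0,1/2]$. On an enlarged probability space there is a $\sigma$-field $\mathcal F$ such that $\mathcal C$ is $\mathcal F$-measurable and $z^1,\dots,z^N$ are independent given $\mathcal F$. There is also an $\mathcal F$-measurable division of the players into good and bad ones, with the following properties.*

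*(i) Each player is bad with probability at most $t$.*

*(ii) If $\nu$ is good, then $\mathbb P(s_\nu\le\tau\mid\mathcal F)\lesssim\tau$ for all $\tau>0$.*

*(iii) If $\nu$ is good and $w\in T_{E_\nu}$, then*

$$\mathbb P\big(\operatorname{dist}(x^{*\nu}+w,X_\nu)\ge c_0s_\nu\mid\mathcal F\big)\gtrsim\min\{\|w\|,D\}.$$

**Proof** Let $\kappa\triangleq L+1\ge\|J\|$ and $B\triangleq(\kappa^2I-J^TJ)^{1/2}$. Take a standard Gaussian vector $g'$ independent of $g$, and let $\mathcal F$ be generated by $\mathcal C$ and $y\triangleq Bz+g'$. By Proposition 2.1, the conditional density of $z$ on $\mathcal C$ is proportional to

$$\exp\big(-\tfrac12\|\Psi(z)\|^2-\tfrac12\|y-Bz\|^2\big).$$

Since $J^TJ+B^2=\kappa^2I$, this is proportional to $\exp(-\kappa^2\|z-m\|^2/2)$ for an $\mathcal F$-measurable vector $m$. The cell is a product, so the blocks of $z$ are conditionally independent.

*(i)* Comparing the gradients of the two exponents gives $\kappa^2(z-m)=J^Tg-Bg'$. Hence

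$$\kappa^2\|z^\nu-m^\nu\|\le\|(M^Tg)^\nu\|+\|g^\nu\|+\|(Bg')^\nu\| .$$

The three vectors on the right are centered Gaussian vectors, the last one conditionally on $\mathcal C$. They have dimension at most $d$ and covariance at most $\kappa^2I$. Thus $\mathbb E\exp(\|z^\nu-m^\nu\|^2/C)\le2$. Call $\nu$ good if

$$\mathbb E\big[\|z^\nu-m^\nu\|\mid\mathcal F\big]\le R\triangleq C\sqrt{\log(1/t)} .$$

For a large enough constant in $R$, the claim follows from the inequalities of Jensen and Markov.

*(ii)* Let $e_0$ and $k_0$ be the centers of the balls in $E_\nu$ and $K_{E_\nu}$ given by regularity. For $h\in(0,1)$, consider the map

$$x+v\mapsto(1-h)x+he_0+v+hk_0,\qquad x\in E_\nu,\ v\in K_{E_\nu}.$$

It moves points by at most $h(D+1)$, and its Jacobian is at least $(1-h)^d$. Each point of its image is the center of a ball of radius $h\rho$ contained in $\mathcal C_\nu$. Changing variables and using Jensen's inequality, we obtain

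$$\mathbb P(s_\nu\ge h\rho\mid\mathcal F)\ge(1-h)^d\exp\big(-\kappa^2h(D+1)R-\tfrac12\kappa^2h^2(D+1)^2\big)\ge1-C(1+R)h .$$

This proves the claim for $\tau<\rho$. For larger $\tau$ it is trivial.

*(iii)* Suppose $w\ne0$, and write $E=E_\nu$. The conditional density of $x^{*\nu}$ on $E$ is proportional to $\exp(-\kappa^2\|x-\bar m\|^2/2)$, where $\bar m$ is the projection of $m^\nu$ onto $\operatorname{aff}E$. As $\nu$ is good, $\operatorname{dist}(\bar m,E)\le R$. The density is therefore at least $e^{-\kappa^2D(R+D)}\gtrsim1$ times the uniform one.

Let $a\triangleq\min\{\|w\|/D,1\}$. Every chord of $E$ has length at most $D$, so $(E+w)\setminus E$ has volume at least $a\operatorname{vol}E$. The set

$$E^+\triangleq e_0+\Big(1+\frac a{4d}\Big)(E-e_0)$$

contains the $a\rho/(4d)$-neighborhood of $E$ in $\operatorname{aff}E$. Moreover,

$$\operatorname{vol}(E^+\setminus E)\le(e^{a/4}-1)\operatorname{vol}E\le\tfrac a2\operatorname{vol}E.$$

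Consequently $x^{*\nu}+w\notin E^+$ with conditional probability $\gtrsim a$. On this event $s_\nu\le\min\{\|w\|,D\}=aD$, and regularity gives

$$\operatorname{dist}(x^{*\nu}+w,X_\nu)\ge\frac{a\rho^2}{4d}\ge c_0s_\nu .\qquad□$$

## 3 The inexact case

Following Bigi et al. (2023), a point $\bar x\in X$ solves

- $\varepsilon$-VI if $F(\bar x)^T(x-\bar x)\ge-\varepsilon$ for all $x\in X$;
- $\varepsilon$-MVI if $F(x)^T(x-\bar x)\ge-\varepsilon$ for all $x\in X$;
- $\varepsilon$-NM if $\|\bar x-P_X(\bar x-F(\bar x))\|\le\varepsilon$;
- $\varepsilon$-NEP if each regret $\theta_\nu(\bar x)-\min_{x^\nu\in X_\nu}\theta_\nu(x^\nu,\bar x^{-\nu})$ is at most $\varepsilon$.

We compare strategy profiles through the average distance

$$\delta(x,y)\triangleq\frac1N\sum_{\nu=1}^N\|x^\nu-y^\nu\| .$$

Each inexact problem will be reduced to an exact problem with shifted data. For $r\in\mathbb R^n$, let VI$(r)$ denote (VI) with $F-r$ in place of $F$. The shift will depend on $g$, so we need estimates that hold for all $r$ simultaneously. If $x'$ solves VI$(r)$, then $u'\triangleq r-F(x')$ is normal to $X$ at $x'$. We set

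$$\Delta\triangleq x'-x^*,\qquad e\triangleq\Pi^\perp\Delta+\Pi u' .$$

The vector $e$ measures the error made by linearizing the problem at $x^*$.

**Proposition 3.1** *If $x'$ solves VI$(r)$, then*

$$\sum_\nu s_\nu\|e^\nu\|\le\sum_\nu\Delta^{\nu T}(u'^\nu-u^\nu)\le r^T\Delta, \tag{1}$$

*where each term of the middle sum is nonnegative, and*

$$\Delta=Gr+\big(\Pi^\perp-G(\Pi+M\Pi^\perp)\big)e. \tag{2}$$

**Proof** The face $E_\nu$ contains $x^{*\nu}+v$ for all $v\in T_{E_\nu}$ with $\|v\|\le s_\nu$. Since $u'^\nu$ is normal at $x'^\nu$, this gives $u'^{\nu T}\Delta^\nu\ge s_\nu\|(\Pi u')^\nu\|$. Likewise, $u^\nu+v$ is normal at $x^{*\nu}$ for all $v\in T_{E_\nu}^\perp$ with $\|v\|\le s_\nu$, so that $-u^{\nu T}\Delta^\nu\ge s_\nu\|(\Pi^\perp\Delta)^\nu\|$. Adding the two bounds proves the first inequality term by term.

The second inequality follows from $M\Delta+u'-u=r$ and (A2). Applying $G$ to this equation and using $\Pi u=0$ gives $\Pi\Delta=G(r-\Pi e-M\Pi^\perp e)$. Together with $\Pi^\perp\Delta=\Pi^\perp e$, this is (2). □

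The next estimate is the core of the paper.

**Theorem 3.2** *Assume (A1)–(A3) and let $t\in(0,1/2]$. There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\lesssim tN$ such that, almost surely, for every $r\in\mathbb R^n$ and every solution $x'$ to VI$(r)$,*

$$N\delta(x',x^*)\lesssim\Xi+\frac{r^T(x'-x^*)}{t^2}+\frac{\|r\|^2}{t^3}. \tag{3}$$

**Proof** Scaling and translation only change the constants, so we keep the normalization of Sect. 2.

*Step 1: removing the large singular values.* Split the singular value decomposition of $G$ as $G=G_>+\widehat G$, where $G_>$ carries the singular values greater than $1/t$. Let $U$ be the range of $G_>$, and let $H\triangleq\Pi^\perp-\widehat G(\Pi+M\Pi^\perp)$. These objects depend only on the cell. By (2),

$$\Delta\in U+\widehat Gr+He. \tag{4}$$

Proposition 2.2 gives

$$\mathbb E\dim U\le CtN,\qquad\mathbb E\|\widehat G\|_F^2\le\int_0^{1/t}2\lambda\,\frac{CN}\lambda\,d\lambda,\qquad\mathbb E\|\widehat G\|_*\le n+\int_1^{1/t}\frac{CN}\lambda\,d\lambda .$$

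The nuclear norms of the diagonal blocks of a matrix sum to at most its nuclear norm. Hence

$$\mathbb E\big(\|\widehat G\|_F^2+\|H\|_F^2\big)\lesssim\frac Nt,\qquad\mathbb E\sum_\nu\|H_{\nu\nu}\|_F\le\mathbb E\|H\|_*\lesssim N. \tag{5}$$

For a set $S$ of players, let $V_S$ be the span of $U$ and of the columns of $\widehat G$ and $H$ that belong to players in $S$. Then $\dim V_S\le\dim U+2d|S|$. Since $U$ and the range of $\widehat G$ lie in $T$, and $\Pi^\perp$ is block diagonal,

$$w^\nu\in T_{E_\nu}\qquad\text{for all } w\in V_S,\ \nu\notin S. \tag{6}$$

*Step 2: exceptional players.* We shall approximate $\Delta$ in a norm that gives more weight to players with small slack. Let $\omega_\mu\triangleq1+t/s_\mu^2$ if $\mu$ is good and $s_\mu>t$, and let $\omega_\mu\triangleq1$ otherwise. Then $1\le\omega_\mu\le2/t$, and Proposition 2.3 *(ii)* gives

$$\mathbb E[\omega_\mu\mid\mathcal F]\lesssim1+t\int_t^\infty2\tau^{-2}\,d\tau\lesssim1 .$$

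Define

$$\|w\|_\omega^2\triangleq\sum_\mu\omega_\mu\|w^\mu\|^2,\qquad h_\nu^2\triangleq\sum_\mu\omega_\mu\|H_{\mu\nu}\|_F^2,\qquad\widehat h^2\triangleq\sum_{\mu,\nu}\omega_\mu\|\widehat G_{\mu\nu}\|_F^2 .$$

By (5), both $\sum_\nu h_\nu^2$ and $\widehat h^2$ have expectation $\lesssim N/t$.

Let $W$ consist of the bad players and of those with $s_\nu\le\max\{t,t^{3/2}h_\nu\}$. To estimate its size, define $\widetilde h_\nu\le h_\nu$ by replacing $\omega_\nu$ with $1$ in the definition of $h_\nu$. Then $h_\nu\le\widetilde h_\nu+\sqrt t\,\|H_{\nu\nu}\|_F/s_\nu$. Thus $s_\nu\le t^{3/2}h_\nu$ implies that $s_\nu\le2t^{3/2}\widetilde h_\nu$ or $s_\nu^2\le2t^2\|H_{\nu\nu}\|_F$. Every good player in $W$ therefore satisfies

$$s_\nu\le2t^{3/2}\widetilde h_\nu+t(1+\|H_{\nu\nu}\|_F).$$

Given $\mathcal F$, the right-hand side is independent of $s_\nu$. Proposition 2.3, (5) and the Cauchy–Schwarz inequality yield

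$$\mathbb E|W|\lesssim tN+t^{3/2}\sqrt N\sqrt{N/t}\lesssim tN. \tag{7}$$

*Step 3: vectors in $V_S$ violate many constraints.* Let $\mathcal N_S$ be a $t^{3/2}\sqrt N$-net of the ball of radius $2D\sqrt N$ in $V_S$. We choose it to contain $0$ and to depend only on the cell. By the usual volume bound we can take $|\mathcal N_S|\le b^{\dim U+2d|S|}$, with $b\triangleq1+4Dt^{-3/2}$.

For $w\in\mathcal N_S$, let $I(S,w)$ be the number of good players $\nu\notin S$ with $\operatorname{dist}(x^{*\nu}+w^\nu,X_\nu)\ge c_0s_\nu$. Let $p(S,w)\triangleq\mathbb E[I(S,w)\mid\mathcal F]$. As $I(S,w)$ is a sum of conditionally independent indicators and $1-e^{-1}\ge1/2$,

$$\mathbb E\big[e^{p(S,w)/2-I(S,w)}\mid\mathcal F\big]\le1 .$$

Define

$$Z\triangleq\max_{S,\ w\in\mathcal N_S}\Big\{\tfrac12p(S,w)-I(S,w)-|S|\log(b^{2d}/t)\Big\}.$$

The choice $S=\emptyset$, $w=0$ shows that $Z\ge0$. Bounding the maximum by a sum gives $\mathbb E[e^Z\mid\mathcal F]\le b^{\dim U}(1+t)^N$, and so $\mathbb EZ\lesssim tN$ by Jensen's inequality. By (6) and Proposition 2.3 *(iii)*, for all $S$ and all $w\in\mathcal N_S$,

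$$\sum_{\nu\notin S,\ \nu\text{ good}}\min\{\|w^\nu\|,D\}\lesssim p(S,w)\lesssim I(S,w)+|S|+Z. \tag{8}$$

Set $\Xi\triangleq|W|+t^2\widehat h^2+Z+tN$. It does not depend on $r$ or $x'$, and $\mathbb E\,\Xi\lesssim tN$ by (7) and the bounds above.

*Step 4: $\Delta$ is close to some $V_S$.* Fix all the random data, together with $r$ and $x'$. For $\nu\notin W$, let $y_\nu\triangleq H_{\bullet\nu}e^\nu+\widehat G_{\bullet\nu}r^\nu$, where $\bullet\nu$ denotes the $\nu$-th block column. By (4), $\Delta-\sum_{\nu\notin W}y_\nu\in V_W$. Since $h_\nu\le t^{-3/2}s_\nu$ outside $W$, inequality (1) gives

$$A\triangleq\sum_{\nu\notin W}\|y_\nu\|_\omega\le t^{-3/2}\,r^T\Delta+\widehat h\,\|r\| .$$

Keep each $y_\nu$ independently with probability $\pi_\nu\triangleq\min\{1,\|y_\nu\|_\omega/\sqrt t\}$, and divide it by $\pi_\nu$ if it is kept. The resulting sum has mean $\sum_{\nu\notin W}y_\nu$, and its mean square deviation in $\|\cdot\|_\omega$ is at most $\sqrt t\,A$. The expected number of kept terms is at most $A/\sqrt t$. Hence there exist $S\supseteq W$ and $w'\in V_S$ such that

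$$|S|+\frac{\|\Delta-w'\|_\omega^2}t\le|W|+\frac{2A}{\sqrt t}\le\Theta\triangleq\Xi+\frac{2r^T\Delta}{t^2}+\frac{\|r\|^2}{t^3}.$$

*Step 5: conclusion.* We show that $\sum_\nu\|\Delta^\nu\|\lesssim\Theta$. If $\|w'\|>2D\sqrt N$, then $\|\Delta-w'\|>D\sqrt N$. Thus $\Theta\ge D^2N$, and there is nothing to prove.

Otherwise, choose $w\in\mathcal N_S$ with $\|w-w'\|\le t^{3/2}\sqrt N$. As $\omega_\mu\le2/t$,

$$\|\Delta-w\|_\omega^2/t\le2\Theta+4tN\le6\Theta .$$

Every $\nu\notin S$ is good and has $s_\nu>t$. If $\nu$ is counted in $I(S,w)$, then $\|\Delta^\nu-w^\nu\|\ge c_0s_\nu$, because $x^{*\nu}+\Delta^\nu\in X_\nu$. In that case $\omega_\nu\|\Delta^\nu-w^\nu\|^2\ge c_0^2t$. It follows that $I(S,w)\le6\Theta/c_0^2$.

Finally, $\|\Delta^\nu\|\le D$ for all $\nu$, so that

$$\sum_\nu\|\Delta^\nu\|\le D|S|+\sum_{\nu\notin S}\min\{\|w^\nu\|,D\}+\sum_\nu\|\Delta^\nu-w^\nu\| .$$

The first term is at most $D\Theta$, and the second is $\lesssim\Theta$ by (8). The third is at most $tN+\|\Delta-w\|^2/t\le7\Theta$. □

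We can now connect all four inexact problems to the exact equilibrium.

**Theorem 3.3** (MVI, VI, NM, NEP $\longrightarrow$ exact equilibrium) *Assume (A1)–(A3). There is a constant $C$, depending only on $d,D,\rho,L,\sigma$, such that for every $N$ and every $\varepsilon\in(0,1/2]$,*

$$\mathbb E\sup_{\bar x\in\mathcal S}\delta(\bar x,x^*)\le\varepsilon^{\alpha}\,e^{C\sqrt{\log(1/\varepsilon)}}$$

*in each of the following cases:*

*(i) $\mathcal S$ is the solution set of $(N\varepsilon)$-MVI or of $(N\varepsilon)$-VI, and $\alpha=1/3$;*

*(ii) $\mathcal S$ is the solution set of $(\sqrt N\varepsilon)$-NM, and $\alpha=2/5$;*

*(iii) $\mathcal S$ is the set of points of $X$ with average regret at most $\varepsilon$, which contains the solutions to $\varepsilon$-NEP, and $\alpha=1/5$. If $M_{\nu\nu}=0$ for all $\nu$, one can take $\alpha=1/3$.*

**Proof** Since $\delta\le D$ on $X\times X$, it suffices to consider $\varepsilon$ smaller than a constant.

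*(i)* By monotonicity, solutions to $(N\varepsilon)$-VI solve $(N\varepsilon)$-MVI, so let $\bar x$ solve the latter. We use the proximal step behind the Brøndsted–Rockafellar property (see Burachik and Svaiter 1999), but we take it from the midpoint $x^\circ\triangleq(\bar x+x^*)/2$.

Let $t=\varepsilon^{1/3}$, and let $x'$ solve the VI with operator $x\mapsto F(x)+t(x-x^\circ)$. Then $x'$ solves VI$(r)$ with $r=t(x^\circ-x')$. Since $\bar x-x'=2(x^\circ-x')+\Delta$,

$$2t\|x^\circ-x'\|^2+r^T\Delta=r^T(\bar x-x')\le F(x')^T(\bar x-x')\le t^3N .$$

Both terms on the left are nonnegative. Hence $\|x^\circ-x'\|\le t\sqrt N$, $\|r\|\le t^2\sqrt N$ and $r^T\Delta\le t^3N$. Theorem 3.2 gives

$$\delta(\bar x,x^*)=2\delta(x^\circ,x^*)\le2t+2\delta(x',x^*)\lesssim t+\Xi/N .$$

The right-hand side does not depend on $\bar x$, and its expectation is $\lesssim t$.

*(ii)* The point $x'=P_X(\bar x-F(\bar x))$ solves VI$(r)$ with $r=(I-M)(\bar x-x')$. We have $\delta(\bar x,x')\le\varepsilon$ and $\|r\|\le(1+L)\varepsilon\sqrt N$. Since $\|\Delta\|^2\le DN\delta(x',x^*)$, inequality (3) gives

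$$\delta(x',x^*)\lesssim\Xi/N+t^{-2}\varepsilon\sqrt{\delta(x',x^*)}+t^{-3}\varepsilon^2 .$$

Therefore $\delta(x',x^*)\lesssim\Xi/N+t^{-4}\varepsilon^2$, and we take $t=\varepsilon^{2/5}$.

*(iii)* Let $v=P_X(\bar x-F(\bar x))-\bar x$, so that $F(\bar x)^{\nu T}v^\nu\le-\|v^\nu\|^2$. By moving to $\bar x^\nu+v^\nu/(1+L)$, player $\nu$ gains at least $\|v^\nu\|^2/(2+2L)$. Thus $\|v\|^2\le(2+2L)N\varepsilon$, and *(ii)* applies.

If all $M_{\nu\nu}$ vanish, the regrets sum to $\max_{x\in X}F(\bar x)^T(\bar x-x)$, and *(i)* applies. □

Averaging methods provide Minty guarantees, which Theorem 3.3 turns into guarantees on strategies. Starting from a fixed $x_0\in X$, consider the extragradient iterates

$$y_j=P_X\big(x_j-F(x_j)/L\big),\qquad x_{j+1}=P_X\big(x_j-F(y_j)/L\big),\qquad\bar x_k=\frac1k\sum_{j<k}y_j .$$

In the *interaction graph*, players $\mu$ and $\nu$ are adjacent if $M_{\mu\nu}\ne0$ or $M_{\nu\mu}\ne0$.

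**Corollary 3.4** *Under (A1)–(A3), for every $N$ and every $k\ge2$,*

$$\mathbb E\,\delta(\bar x_k,x^*)\le k^{-1/3}e^{C\sqrt{\log k}} .$$

*Moreover, suppose that the shocks of all players at graph distance greater than $2k$ from $\nu$ are independently resampled. The expected norm of the change in $x^{*\nu}$, averaged over $\nu$, is at most twice this bound.*

**Proof** The iterates satisfy, for all $x\in X$,

$$F(y_j)^T(y_j-x)\le\tfrac L2\big(\|x_j-x\|^2-\|x_{j+1}-x\|^2\big),$$

see Nemirovski (2004). Summing and using monotonicity shows that $\bar x_k$ solves $(NLD^2/(2k))$-MVI, so Theorem 3.3 *(i)* applies. The block $\bar x_k^\nu$ depends only on the data of players within distance $2k$ of $\nu$. Resampling changes neither this block nor the law of the game, and the triangle inequality gives the second claim. □

**Remark 1** Some randomness is needed in Theorem 3.3, as the case $M=0$, $q=0$ shows. The bound on $\|M\|$ and the affinity of $F$ are essential too. In both examples below, the strategies are scalar and $q$ is standard Gaussian.

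First, let $X_\nu=[-1,1]$ and $M=L(I-\mathbf 1\mathbf 1^T/N)$, with $L=4\sqrt{\log N}$. Let $\bar q$ be the mean of the entries of $q$. The two points $\pm\frac12\mathbf 1-(q-\bar q\mathbf 1)/L$ are feasible with probability tending to one, and $F$ equals $\bar q\mathbf 1$ at both. They solve $(2N|\bar q|)$-VI, where $\bar q$ is of order $N^{-1/2}$, but their average distance is $1$. In particular, no estimate of the form $\operatorname{poly}(L)\,\varepsilon^\alpha$ with $\alpha>0$ holds uniformly in $N$.

Second, let $X_\nu=[-2,2]$ and $F(x)=P_Y(x)+q$, where $Y=\{p\in[-1,1]^N:\mathbf 1^Tp=0\}$. This operator is $1$-Lipschitz and is the gradient of a convex function, which we take as the cost of every player. Choose $\lambda$ so that the numbers $p^\nu=P_{[-1,1]}(\lambda-q^\nu)$ sum to zero. By the law of large numbers, $\lambda\to0$ in probability. For $m=\pm1$, set

$$\bar x^\nu=p^\nu+m\ \text{ if }|p^\nu|<1,\qquad\bar x^\nu=2p^\nu\ \text{ if }|p^\nu|=1 .$$

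Then $\bar x-p-m\mathbf 1$ is normal to $[-1,1]^N$ at $p$, so $P_Y(\bar x)=p$. It follows that $\bar x$ solves VI$(\lambda\mathbf 1)$. Both points therefore solve $(4N|\lambda|)$-VI and $(4|\lambda|)$-NEP, while their average distance tends to $2\,\mathbb P(|q^1|<1)>0$. Hence no estimate that vanishes with $\varepsilon$ uniformly in $N$ holds for general monotone Lipschitz games.

Finally, the exponent $1/3$ cannot be improved, even for pairwise zero-sum games.

**Proposition 3.5** *There are absolute constants $L$ and $C$ with the following property. For every $\varepsilon\in(0,1/2]$ there is a game with $X_\nu=[-1,1]$, $M$ skew-symmetric, $\|M\|\le L$ and $q$ standard Gaussian in which, with probability at least $1/2$, some solution $\bar x$ to $(N\varepsilon)$-VI satisfies*

$$\delta(\bar x,x^*)\ge\varepsilon^{1/3}e^{-C\sqrt{\log(1/\varepsilon)}} .$$

**Proof** Let $t=(\varepsilon/20)^{1/3}$. Let $k$ be a large multiple of $100$, $l=2500k$ and $N=l+k$. "With high probability" refers to $k\to\infty$ with $t$ fixed.

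*Step 1: the matrix.* Write $\mathrm w(K)=\mathbb E\max_{v\in K}g^Tv$ for the Gaussian width. Let $B$ be a matrix with independent standard Gaussian entries, $K$ a closed symmetric subset of the unit sphere, and $K'$ a closed subset of the unit ball. The inequality of Gordon (1985) and Gaussian concentration give

$$\mathbb P\Big(\min_{v\in K}\max_{y\in K'}y^TBv\ge\mathrm w(K')-\mathrm w(K)-s\Big)\ge1-e^{-s^2/2}. \tag{9}$$

We claim that, for an absolute constant $c>0$, a Gaussian $k\times l$ matrix $B$ has the following properties with high probability:

(a) $\|B\|\le2\sqrt l$;

(b) $\|B^T\eta\|_1\ge l\|\eta\|/2$ for all $\eta\in\mathbb R^k$;

(c) $\|v\|_1\ge c\sqrt l\,\|v\|$ whenever $Bv$ has at most $k/100$ nonzero entries.

Property (a) is standard. For (b), apply (9) to $B^T$, with $K$ the whole sphere, $K'=l^{-1/2}[-1,1]^l$ and $s=\sqrt l/5$.

For (c), let $K=\{v:\|v\|=1,\ \|v\|_1\le c\sqrt l\}$. Truncating the Gaussian entries at level $c^{-1/2}$ gives

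$$\mathrm w(K)\le\sqrt{cl}+\big(l\,\mathbb E(|g_1|-c^{-1/2})_+^2\big)^{1/2},$$

which is at most $\sqrt k/4$ for small $c$. Take $K'$ to be the unit ball and $s=\sqrt k/2$. By (9), a given set of $0.99k$ rows annihilates some point of $K$ with probability at most $e^{-k/8}$. There are at most $(100e)^{k/100}\le e^{0.06k}$ such sets, which proves (c).

Fix a matrix with these properties, and let $A=10^4B/\sqrt l$.

*Step 2: the game.* Write $q=(a,b)\in\mathbb R^l\times\mathbb R^k$ and

$$F(\xi,\eta)=(A^T\eta+a,\ b-A\xi).$$

From now on $(\xi,\eta)$ is the equilibrium. It is a saddle point of $a^T\xi+\eta^T(A\xi-b)$, with value

$$\mathcal V(a)\triangleq\min_{v\in[-1,1]^l}\{a^Tv+\|Av-b\|_1\}=-\|a+A^T\eta\|_1-b^T\eta .$$

Comparing $\eta$ with $0$ in the dual problem gives $\|A^T\eta\|_1\le2\|a\|_1+\|b\|_1$. With high probability this is at most $3l$, and then $\|\eta\|^2\le k/200$ by (b). Since $(A\xi-b)_i=0$ whenever $|\eta_i|<1$, with high probability

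$$A\xi-b\ \text{ has at most }k/200\text{ nonzero entries.} \tag{10}$$

By (a) and (b), $\|A^T\eta\|\le4\|A^T\eta\|_1/\sqrt l$, so that $\mathbb E\|A^T\eta\|^2\le144\,l$. The projection of $\operatorname{sign}(a)$ onto the range of $A^T$ has mean square norm at most $k$. Using $\|a+A^T\eta\|_1\ge\|a\|_1+\operatorname{sign}(a)^TA^T\eta$, we find

$$\mathbb E\,\mathcal V(a)\le-l\sqrt{2/\pi}+12\sqrt{kl}+k\le-l/2 .$$

The value is $\sqrt N$-Lipschitz in $(a,b)$, so its variance is at most $N$.

*Step 3: an inexact solution.* Let $\tau=t^{3/2}$, $\beta=\sqrt{1-\tau^2}$ and $a'=\beta a+\tau f$, where $f$ is an independent standard Gaussian vector. Let $(\xi',\eta')$ be the equilibrium for the data $(a',b)$, which have the same law as $(a,b)$. Put $\Gamma\triangleq(a-a')^T(\xi'-\xi)\ge0$ and $\bar x\triangleq(\xi',\eta)$. The optimality of $\xi'$ for $a'$ gives

$$\max_{x\in X}F(\bar x)^T(\bar x-x)=a^T\xi'+\|A\xi'-b\|_1-\mathcal V(a)\le\Gamma .$$

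Since $\mathbb E[a'\mid a,b]=\beta a$ and $\mathbb E[a\mid a',b]=\beta a'$, we have

$$\mathbb E\,\Gamma=-2(1-\beta)\,\mathbb E\,a^T\xi\le2t^3l .$$

Thus $\bar x$ solves $(N\varepsilon)$-VI with probability at least $9/10$.

Next, $\mathcal V(a')\ge\beta\mathcal V(a)+\tau f^T\xi'$. The two values have the same mean, which is at most $-l/2$, and variance at most $N$. Also $1-\beta\ge\tau^2/2$ and $\mathbb E(f^T\xi)^2\le l$. Hence, with high probability,

$$f^T(\xi-\xi')\ge\tau l/5. \tag{11}$$

*Step 4: the distance.* Let $S^*$ be the set of players whose cells differ in the two equilibria. If such a player has slack greater than $t$ in both, its term in the middle sum of (1) is at least $t^2$. For $r=(a-a',0)$, that sum is at most $\Gamma$. Proposition 2.3, applied to both games, therefore gives $\mathbb E|S^*|\lesssim tN$.

For any set $S$ of players, let $Y_S\subseteq\mathbb R^l$ be the subspace defined by the following equations, one for each relevant player outside $S$:

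$$v_j=0\ \text{ if }|\xi_j|=1,\qquad(Av)_i=0\ \text{ if }|\eta_i|<1 .$$

Since $\Pi M|_T$ is nonsingular, $Y_\emptyset=\{0\}$, and so $\dim Y_S\le|S|$. These subspaces are independent of $f$, whence $\mathbb E\exp(\|P_{Y_S}f\|^2/4)\le2^{|S|}$. Summing over $S$ and using Jensen's inequality gives

$$\mathbb E\max_S\Big\{\tfrac14\|P_{Y_S}f\|^2-|S|\log(2/t)\Big\}\le tN .$$

Consequently $\|P_{Y_{S^*}}f\|^2\lesssim tN$ with probability at least $9/10$.

As $\xi-\xi'\in Y_{S^*}$, inequality (11) then gives $\|\xi-\xi'\|\gtrsim t\sqrt N$. By (10) for both games, $A(\xi-\xi')$ has at most $k/100$ nonzero entries. Property (c) yields $\|\xi-\xi'\|_1\gtrsim tN$, that is, $\delta(\bar x,x^*)\gtrsim t$. For large $k$, all these events hold together with probability at least $1/2$. □

## 4 Conclusions

Under (A1)–(A3), inexact solutions of the VI, the MVI, the NM and the NEP are close on average to the exact equilibrium, with estimates in expectation that do not depend on the number of players. The Minty formulation, which is the one delivered by averaging methods, gives the optimal exponent $1/3$. For these games, shocks of fixed size can thus replace strong monotonicity in guaranteeing convergence rates in distance and locality of the equilibrium.

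The estimates concern the average player, and the constants obtained from the proof are large when the shocks are small relative to the interactions. Remark 1 shows that a superpolynomial dependence on this ratio is unavoidable. It remains open to find the optimal exponents for the natural map and for general quadratic NEPs, and to decide whether the subpolynomial factor can be removed. Curved strategy sets and shared constraints are also not covered here.
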